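# Sharp Conditions on Nonexpansive Couplings for Solving Systems of Inclusion and Equilibrium Problems on Bounded Sets in a Real Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the system of inclusion and equilibrium problems behind the simultaneous scheme of Jolaoso et al., with its two coupling contractions replaced by nonexpansive self-mappings of a bounded closed convex set $C$ in a real Hilbert space. We determine exactly the couplings for which some method based on resolvent evaluations converges to a solution of every such system. If $\dim C\le2$, all couplings have this property. If $\dim C\ge3$, weak convergence can be achieved if and only if an explicit uniqueness condition holds, and then the simultaneous scheme with suitable parameters achieves it. Strong convergence can be achieved if and only if a demicompactness condition holds as well. The impossibility statements cover all adaptive methods with exact evaluations. As an application, we consider best approximation pairs of two finite intersections of closed convex subsets of a ball. A method that projects onto the individual sets and always converges to such a pair exists if and only if the dimension is at most three. In infinite dimensions, uniqueness of the pair allows a weakly convergent method but no strongly convergent one.

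**MSC:** 47H05; 47H09; 47J25; 65K15; 90C25

**Keywords:** simultaneous scheme; inclusion problem; equilibrium problem; nonexpansive coupling; best approximation pair; lower bound

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, bounded, closed and convex. We write $\dim C$ for the dimension of the affine hull of $C$, and $P_K$ for the metric projection onto a nonempty closed convex set $K$. A mapping is nonexpansive if it is $1$-Lipschitz, and a contraction if it has a Lipschitz constant smaller than one.

For a maximal monotone (equivalently, m-accretive) operator $A$ on $H$, the inclusion problem asks for a point of $\mathcal N(A)=A^{-1}(0)$. The resolvent of $A$ is $J^A_\lambda=(I+\lambda A)^{-1}$, $\lambda>0$. For a bifunction $\Theta:C\times C\to\mathbb R$, the equilibrium problem asks for a point of
$$EP(\Theta)=\{x\in C:\Theta(x,y)\ge0\ \ \forall y\in C\}.$$
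All bifunctions are assumed to satisfy, for $x,y,z\in C$:

(A1) $\Theta(x,x)=0$;

(A2) $\Theta(x,y)+\Theta(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;

(A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

For $r>0$ and $x\in H$, the resolvent $T^\Theta_rx$ is the unique $z\in C$ with $\Theta(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$.

An *admissible problem* consists of maximal monotone operators $A_1,\dots,A_N$ whose resolvents map $C$ into $C$, and bifunctions $\Theta_1,\dots,\Theta_M$, such that
$$F_1=C\cap\bigcap_{k=1}^N\mathcal N(A_k)\ne\emptyset,\qquad F_2=\bigcap_{i=1}^MEP(\Theta_i)\ne\emptyset .$$

Moudafi [2] replaced the anchor of Halpern's iteration [1] by a contraction, and Suzuki [3] showed that a Meir–Keeler contraction suffices. Coupled iterations of this type were studied by Maingé [4] and by Kraikaew and Saejung [5]. In 2021, Jolaoso et al. [6] proposed the simultaneous scheme: $x_0,y_0\in C$ and
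$$\begin{cases}x_{n+1}=a_nf(y_n)+(1-a_n)S_nx_n,\\ y_{n+1}=a_ng(x_n)+(1-a_n)W_ny_n,\end{cases}\tag{1.1}$$
where $a_n\in(0,1)$,
$$S_n=\alpha_0I+\sum_{k=1}^N\alpha_kJ^{A_k}_{\lambda_n},\qquad W_n=\beta_0I+\sum_{i=1}^M\beta_iT^{\Theta_i}_{r_n},$$
and each family of weights is positive and sums to one. Their theorem is formulated in Banach spaces. Its Hilbert space case [6, Corollary 3.9] states that, if the *couplings* $f,g:C\to C$ are contractions and the parameters satisfy standard conditions, then (1.1) converges strongly to the solution of
$$\hat x=P_{F_1}f(\hat y),\qquad \hat y=P_{F_2}g(\hat x).\tag{1.2}$$

System (1.2) still has solutions when $f$ and $g$ are merely nonexpansive. It is then a hierarchical fixed point problem in the sense of Moudafi and Maingé [7]. For related problems in finite dimensions, Ogura and Yamada [8], Cabot [9] and Solodov [10] proved that the distance from the iterates to the solution set tends to zero. Convergence of the iterates themselves is known under further assumptions, such as uniqueness or a condition tying the parameters to the growth of the constraint function [9, 11].

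For $f=g=I$, the solutions of (1.2) are the *best approximation pairs*, that is, the minimizers of $\|x-y\|$ over $F_1\times F_2$. The classical method of Cheney and Goldstein [12] requires $P_{F_1}$ and $P_{F_2}$. Aharoni, Censor and Jiang [13] treated two polyhedra by projecting only onto their defining half-spaces, and Bauschke, Singh and Wang [14] considered several algorithms for general intersections. Censor, Mansour and Reem [15] proved convergence of a Halpern-type method for intersections in finite dimensions, assuming among other things that the pair is unique.

The negative results known to us are of two kinds. Examples such as [16, 17] show that a particular algorithm converges only weakly, a defect that the weak-to-strong principle of [18] repairs for the problems concerned. The results of [19, 20] rule out computable rates or guarantees after a prescribed number of steps. Neither kind excludes a convergent method.

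In this paper, we determine how far the contraction hypothesis can be relaxed within the nonexpansive couplings on $C$, when every method based on resolvents is allowed. For $\dim C\ge3$, we find necessary and sufficient conditions for the existence of a weakly convergent method and of a strongly convergent method (Theorem 3.5). Whenever a weakly convergent method exists, (1.1) with suitable parameters is one. For $\dim C\le2$, we give a method that always converges. For best approximation pairs, we show that uniqueness can be dispensed with if and only if $\dim H\le3$, and that in infinite dimensions uniqueness allows weak but not strong convergence (Theorem 4.1).

The lower bounds use a switching argument of the kind familiar from identification in the limit [21] and the solvability complexity index [22]. The difficulty is that an exact evaluation can certify that a point lies in $F_1$, after which that point cannot be removed. We prevent this by placing the removable part of $F_1$ at a position that finitely many evaluations cannot determine. The encoding uses a gauge modelled on Kuiper's smooth norm on $c_0$ (see [23]).

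## 2. Preliminaries

We write $\rightharpoonup$ and $\to$ for weak and strong convergence, and $d_H$ for the Hausdorff distance. The first two lemmas are standard.

**Lemma 2.1** ([24]). *Let $X$ be a nonempty, bounded, closed and convex subset of a Hilbert space $\mathcal H$, let $G:X\to\mathcal H$ be nonexpansive, and let $\{u_n\}\subset X$.*

*(a) The fixed point set of $G$ is closed and convex. It is nonempty if $G(X)\subset X$.*

*(b) If $u_n\rightharpoonup u$ and $u_n-Gu_n\to b$, then $u-Gu=b$.*

*(c) If all weak cluster points of $\{u_n\}$ lie in a set $\Sigma$, and $\|u_n-p\|$ is nonincreasing for each $p\in\Sigma$, then $\{u_n\}$ converges weakly.*

**Lemma 2.2** ([24, 25]). *If $A$ is maximal monotone, then $J^A_\lambda$ is firmly nonexpansive, its fixed point set is $\mathcal N(A)$, and $\|z-J^A_\lambda z\|$ is nondecreasing in $\lambda$. If $\Theta$ satisfies (A1)–(A4), there is a maximal monotone $A_\Theta$ with domain in $C$ such that $\mathcal N(A_\Theta)=EP(\Theta)$ and $T^\Theta_r=J^{A_\Theta}_r$ for all $r>0$.*

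From now on, $f,g:C\to C$ are nonexpansive. Put $X=C\times C\subset H\times H$, $\delta=\operatorname{diam}X$, $F=F_1\times F_2$ and
$$h(x,y)=(f(y),g(x)),\qquad B=I-h.$$
Since $h:X\to X$ is nonexpansive,
$$\langle Bu-Bv,u-v\rangle\ge\tfrac12\|Bu-Bv\|^2,\qquad u,v\in X.\tag{2.1}$$
The solution set of (1.2) is
$$\Sigma=\{p\in F:\langle Bp,q-p\rangle\ge0\ \ \forall q\in F\}.$$
It is the fixed point set of $P_Fh$, so it is nonempty, closed and convex.

**Definition 2.3.** A *query* asks for one value $J^{A_k}_\lambda z$ or $T^{\Theta_i}_rz$, with any index, any positive parameter and any $z\in H$.

In a *deterministic method*, the $n$th output $u_n\in H\times H$ and the $(n+1)$st query are arbitrary functions of the first $n$ answers. These functions may depend in any way on $C,f,g,N,M$. In a *randomized method*, they also depend on a random seed. In that case we assume that $H$ is separable and that the functions are jointly measurable. The word *method* covers both kinds.

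A method *solves* a problem *weakly* (*strongly*) if its outputs converge weakly (strongly) to a point of $\Sigma$, almost surely in the randomized case.

**Lemma 2.4.** *Let $p=(p_1,p_2)\in\Sigma$, $w=(w_1,w_2)=-Bp$ and $q=(q_1,q_2)\in F$.*

*(a) We have $\langle Bq,q-p\rangle\ge0$, with equality if and only if $q\in\Sigma$. In that case $Bq=-w$ and $\langle w_i,q_i-p_i\rangle=0$ for $i=1,2$.*

*(b) For every $v\in X$, we have $\langle Bv,p-q\rangle\le\frac12\|q-v\|^2$.*

*Proof.* (a) By (2.1),
$$\langle Bq,q-p\rangle\ge\tfrac12\|Bq-Bp\|^2+\langle w_1,p_1-q_1\rangle+\langle w_2,p_2-q_2\rangle .$$
The three terms on the right are nonnegative, because $p\in\Sigma$ and $F$ is a product. If $q\in\Sigma$, the left side is nonpositive, so all terms vanish. Conversely, if the left side vanishes, so do all terms. Then $\langle Bq,q'-q\rangle=\langle Bp,q'-p\rangle\ge0$ for all $q'\in F$.

(b) Put $b=Bp-Bv$. By (2.1),
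$$0\le\langle Bp,q-p\rangle\le\langle Bv,q-p\rangle+\langle b,q-v\rangle-\tfrac12\|b\|^2\le\langle Bv,q-p\rangle+\tfrac12\|q-v\|^2 .\qquad\blacksquare$$

By (a), $w$ does not depend on $p$. We call it the *gap vector* of the problem. We also note that
$$B(x,y)=B(x',y')\ \text{ and }\ (x,y)\ne(x',y')\quad\Longrightarrow\quad x\ne x'\ \text{ and }\ y\ne y',\tag{2.2}$$
because the first equality gives $x'-x=f(y')-f(y)$ and $y'-y=g(x')-g(x)$.

## 3. Main Results

The classification uses two conditions on the couplings.

**(U)** There are no distinct points $u=(x,y)$ and $u'=(x',y')$ in $X$ such that
$$Bu=Bu'=-(w_1,w_2)\ne0,\qquad\langle w_1,x'-x\rangle=\langle w_2,y'-y\rangle=0 .$$

**(V)** If $\{v_n\}\subset X$ converges weakly and $\{Bv_n\}$ converges strongly to a nonzero vector, then $\{v_n\}$ converges strongly.

By Lemma 2.4(a), condition (U) implies that every admissible problem has a unique solution or has gap vector zero. Condition (V) is Petryshyn's demicompactness [26], required only away from zero. Both conditions hold if one of $f,g$ is a contraction.

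For the parameters of (1.1) we consider two alternatives.

**(P1)** $C$ is compact, $a_n\to0$, $\sum a_n=\infty$, $\inf\lambda_n>0$ and $\inf r_n>0$.

**(P2)** $a_n=(n+2)^{-\gamma}$ with $0<\gamma<1/4$, and $\lambda_n,r_n$ are constant.

We do not claim that the range of $\gamma$ is optimal. Four lemmas precede the main theorem. The first adapts to (1.1) arguments of the type used in [7–10].

**Lemma 3.1.** *Let $u_n=(x_n,y_n)$ be generated by (1.1) for an admissible problem with gap vector $w$, under (P1) or (P2). Then $Bu_n\to-w$, and all weak cluster points of $\{u_n\}$ lie in $\Sigma$. If $\Sigma$ is a singleton or $w=0$, then $\{u_n\}$ converges weakly to a point of $\Sigma$.*

*Proof.* For $u=(x,y)\in X$, put $R_nu=(S_nx,W_ny)$ and
$$\Delta_n(u)=\sum_{k=1}^N\alpha_k\|x-J^{A_k}_{\lambda_n}x\|^2+\sum_{i=1}^M\beta_i\|y-T^{\Theta_i}_{r_n}y\|^2 .$$
Firm nonexpansiveness and convexity of $\|\cdot\|^2$ give, for $p\in F$,
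$$\|R_nu-p\|^2\le\|u-p\|^2-\Delta_n(u),\qquad\|u-R_nu\|^2\le\Delta_n(u).\tag{3.1}$$
In particular, the fixed point set of $R_n$ is $F$.

*Case I: (P1) holds.* Define $\Delta$ as $\Delta_n$, but with the parameters $\inf\lambda_n$ and $\inf r_n$. Then $\Delta\le\Delta_n$, and $\Delta$ is continuous with zero set $F$. Expanding $u_{n+1}=R_nu_n+a_n(hu_n-R_nu_n)$ and using (3.1), we get, for $p\in\Sigma$,
$$\begin{aligned}\|u_{n+1}-p\|^2-\|u_n-p\|^2&\le-\Delta_n(u_n)-2a_n\langle Bu_n,u_n-p\rangle+4\delta a_n\Delta_n(u_n)^{1/2}+\delta^2a_n^2\\&\le-\tfrac12\Delta(u_n)-2a_n\langle Bu_n,u_n-p\rangle+9\delta^2a_n^2 .\end{aligned}\tag{3.2}$$
The function $\Gamma(u)=\langle Bu,u-P_\Sigma u\rangle$ is continuous, and it is positive on $F\setminus\Sigma$ by Lemma 2.4(a). Fix $\varepsilon>0$. By compactness, there is $c>0$ such that $\max\{\Delta(u),\Gamma(u)\}\ge c$ whenever $\operatorname{dist}(u,\Sigma)\ge\varepsilon$.

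Put $d_n=\operatorname{dist}(u_n,\Sigma)$ and take $p=P_\Sigma u_n$ in (3.2). For large $n$, we obtain $d_{n+1}^2\le d_n^2-ca_n$ whenever $d_n\ge\varepsilon$. Also $d_{n+1}\le d_n+\delta a_n$ for all $n$. Since $\sum a_n=\infty$ and $a_n\to0$, it follows that $\limsup d_n\le\varepsilon$. Thus $d_n\to0$, which proves the first two assertions.

*Case II: (P2) holds.* Now $R_n=R$ is fixed and firmly nonexpansive. Choose $2\gamma<\beta<1/2$. For large $n$, put
$$m=\lfloor n^\beta\rfloor,\qquad G=a_nh+(1-a_n)R,\qquad v_j=G^ju_{n-m}.$$
Since $G$ is nonexpansive,
$$\|u_n-v_m\|\le\delta m(a_{n-m}-a_n)=O(m^2a_n/n)=o(a_n).$$
We can write $G=\frac{1-a_n}2I+\frac{1+a_n}2G'$ with $G'$ nonexpansive. Hence, if $z$ is a fixed point of $G$ and $a_n\le\frac12$,
$$\|v_{j+1}-z\|^2\le\|v_j-z\|^2-\tfrac13\|v_{j+1}-v_j\|^2 .$$
The numbers $\|v_{j+1}-v_j\|$ are nonincreasing, so $\|Gv_m-v_m\|\le\delta\sqrt{3/m}=o(a_n)$. Since $u_{n+1}=Gu_n$, we conclude that
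$$(1-a_n)(u_n-Ru_n)+a_nBu_n=u_n-u_{n+1}=o(a_n).\tag{3.3}$$
Therefore $u_n-Ru_n\to0$, and all weak cluster points lie in $F$.

Let $p\in\Sigma$. Pairing (3.3) with $u_n-p$, and using $\langle u_n-Ru_n,u_n-p\rangle\ge0$ and (2.1), we get
$$\limsup_{n\to\infty}\Big(\tfrac12\|Bu_n-Bp\|^2+\langle Bp,u_n-p\rangle\Big)\le\limsup_{n\to\infty}\langle Bu_n,u_n-p\rangle\le0 .$$
The second summand has nonnegative lower limit, because weak cluster points lie in $F$. Hence both summands tend to zero. Every weak cluster point $q$ therefore satisfies $Bq=Bp$, by Lemma 2.1(b), and $\langle Bq,q-p\rangle=0$. So $q\in\Sigma$.

In either case, the last assertion is clear if $\Sigma$ is a singleton. If $w=0$, every point of $\Sigma$ is fixed by $h$ and by each $R_n$, and Lemma 2.1(c) applies. $\blacksquare$

The second lemma gives the positive results in low dimensions. It makes no assumption on the nonexpansive couplings. Let $S$ and $W$ denote $S_n$ and $W_n$ with $\lambda_n=r_n=1$.

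**Lemma 3.2.** *Let $C$ be compact. Suppose that, for each problem in a class of admissible problems, a deterministic method generates a sequence $\{z_j\}$ dense in $C$, whose terms in $F_i$ are dense in $F_i$ whenever $\dim F_i\ge2$ $(i=1,2)$. Then, by evaluating $S$ and $W$ at these points, it can solve every problem of the class strongly.*

*Proof.* Put
$$O_1^n=\{z\in C:\|Sz_j-z\|\le\|z_j-z\|\ \ \forall j\le n\},\qquad I_1^n=\{z_j:j\le n,\ Sz_j=z_j\},$$
and define $O_2^n,I_2^n$ in the same way from $W$. Then $I_i^n\subset F_i\subset O_i^n$. By density of $\{z_j\}$, the compact convex sets $O_i^n$ decrease to $F_i$, so $d_H(O_i^n,F_i)\to0$.

Let $\operatorname{ar}(O)$ be the largest area of a triangle with vertices in $O$. With the convention $d_H(O,\emptyset)=\infty$, set
$$\varepsilon_n=\frac1n+\sum_{i=1}^2\min\{d_H(O_i^n,I_i^n),\ \operatorname{ar}(O_i^n)\}.$$
The first entry of the minimum tends to zero if $\dim F_i\ge2$, and the second does otherwise. Thus $\varepsilon_n\to0$.

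At stage $n$, output the point $u_n\in O_1^n\times O_2^n$ such that
$$\langle Bu_n+\sqrt{\varepsilon_n}\,u_n,\ q-u_n\rangle\ge0\qquad\forall q\in O_1^n\times O_2^n.\tag{3.4}$$
It exists and is unique, since the operator is Lipschitz and strongly monotone. All cluster points of $\{u_n\}$ lie in $\Sigma$, so we may assume that $\Sigma$ is not a singleton.

Let $p$ be the point of least norm in $\Sigma$, and let $p'\in\Sigma\setminus\{p\}$. By Lemma 2.4(a) and (2.2), $p_i'-p_i$ is nonzero and orthogonal to $w_i$. For $z\in O_i^n$, we have
$$\langle w_i,z-p_i\rangle\le\|w_i\|\operatorname{dist}(z,F_i)\le\|w_i\|\,d_H(O_i^n,I_i^n)$$
if $I_i^n\neq\emptyset$. Using instead the distance from $z$ to the line through $p_i$ and $p_i'$, we always have
$$\langle w_i,z-p_i\rangle\le2\|w_i\|\operatorname{ar}(O_i^n)/\|p_i'-p_i\| .$$
Hence $\langle w,u_n-p\rangle\le c\,\varepsilon_n$ with $c$ independent of $n$. By (3.4) and monotonicity,
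$$\sqrt{\varepsilon_n}\,\langle u_n,u_n-p\rangle\le\langle Bu_n,p-u_n\rangle\le\langle w,u_n-p\rangle\le c\,\varepsilon_n .$$
Every cluster point $q\in\Sigma$ thus satisfies $\langle q,q-p\rangle\le0$. This gives $\|q\|\le\|p\|$, so $q=p$. $\blacksquare$

We turn to the lower bounds. Put $\chi(t)=(\max\{2t-1,0\})^2$ and $\rho(z)=\sup_{c\in C}\|z-c\|$. Given nonempty closed convex subsets $K_1,K_2,\dots$ of $C$, define on $H$
$$d_j(z)=2^{-j}\operatorname{dist}(z,K_j),\qquad\nu(z)=\inf\Big\{s>0:\sum_j\chi\big(d_j(z)/s\big)\le1\Big\},\qquad\phi=\nu^2.\tag{3.5}$$

**Lemma 3.3.** *Suppose that $Z=\bigcap_jK_j\ne\emptyset$.*

*(a) If $\nu(z)>2^{1-m}\rho(z)$, then $\phi$ does not change near $z$ when the sets $K_j$, $j>m$, are replaced by other nonempty closed convex subsets of $C$.*

*(b) The function $\phi$ is convex and of class $C^1$, and $\phi^{-1}(0)=\mathcal N(\nabla\phi)=Z$.*

*(c) The resolvents of $\nabla\phi$ map $C$ into $C$.*

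*Proof.* Since $\chi=0$ on $[0,\frac12]$ and $\chi>1$ on $(1,\infty)$,
$$\max_jd_j(z)\le\nu(z)\le2\max_jd_j(z)\le\operatorname{dist}(z,Z).\tag{3.6}$$

(a) By (3.6), $d_i(z)>2^{-m}\rho(z)$ for some $i$. Necessarily $i<m$, and the inequality persists for $z'$ near $z$. If $s<d_i(z')$, the $i$th term of the sum in (3.5) exceeds one. If $s\ge d_i(z')$, all terms with $j>m$ vanish, because $d_j(z')\le2^{-m-1}\rho(z')$ for any choice of $K_j$.

(b) The functions $d_j$ are convex, and $\chi$ is convex and nondecreasing. Hence, if $s,s'$ are feasible in (3.5) for $z,z'$ and $0<t<1$, then $ts+(1-t)s'$ is feasible for $tz+(1-t)z'$. So $\nu$ and $\phi$ are convex. By (3.6), $\phi$ vanishes exactly on $Z$ and has Fréchet derivative zero there.

Let $z\notin Z$ and choose $m$ as in (a). For $z'$ near $z$, the number $\nu(z')$ is the unique root $s$ of $\sum_{j\le m}\chi(d_j(z')/s)=1$. The left side is $C^1$ in $(z',s)$, since $d_j$ is $C^1$ off $K_j$ and $\chi$ vanishes near zero. Its derivative in $s$ is negative at the root. By the implicit function theorem, $\phi$ is Fréchet differentiable at $z$, with
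$$\nabla\phi(z)=\sum_{j\le m}c_j(z-P_{K_j}z),\qquad c_j\ge0.\tag{3.7}$$
A Fréchet differentiable convex function is $C^1$, and its critical points are its minimizers.

(c) Let $x\in C$ and $z+\lambda\nabla\phi(z)=x$. Either $z\in Z$, or (3.7) shows that $z$ is a convex combination of $x$ and the points $P_{K_j}z$. $\blacksquare$

A *hidden family* consists of nonempty closed convex subsets $F_i^k(\tau)$ and $F_i^\infty$ of $C$, where $i=1,2$, $k\ge1$ and $\tau\in[0,1]$, such that for some $L>0$:

(H1) $F_i^{k+1}(\tau)\subset F_i^k(\tau)$ and $\bigcap_kF_i^k(\tau)=F_i^\infty$;

(H2) $d_H(F_i^k(\sigma),F_i^k(\tau))\le L|\sigma-\tau|$;

(H3) $F_i^1(\sigma)\cap F_i^1(\tau)=F_i^\infty$ whenever $\sigma\ne\tau$.

A *schedule* is a nondecreasing sequence $\kappa=\{\kappa_j\}_{j\ge1}$ of positive integers. Put $\kappa_\infty=\sup_j\kappa_j\le\infty$ and $\tau_j=2^{-j}\lfloor2^j\tau\rfloor$. Let $\nu_i$ and $\phi_i$ be given by (3.5) for the sets
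$$K_{i,j}=\{z\in C:\operatorname{dist}(z,F_i^{\kappa_j}(\tau_j))\le L2^{-j}\}.$$
By (H2), $K_{i,j}$ contains $F_i^{\kappa_j}(\tau)$ and lies within distance $2L2^{-j}$ of it. Hence $\bigcap_jK_{i,j}=F_i^{\kappa_\infty}(\tau)$, where $F_i^\infty(\tau)=F_i^\infty$. Denote by $\mathcal P(\kappa,\tau)$ the problem
$$N=M=1,\qquad A=\nabla\phi_1,\qquad\Theta(x,y)=\phi_2(y)-\phi_2(x).\tag{3.8}$$
By Lemma 3.3, it is admissible and has $F_i=F_i^{\kappa_\infty}(\tau)$.

For these problems we allow a wider class of queries. A query about $\phi_i$ is *local* if it has a *witness* $v\in H$ such that:

(L1) every function of the form (3.5), with nonempty zero set and with the same value and gradient at $v$ as $\phi_i$, gives the same answer;

(L2) if $\phi_i(v)=0$, then $v$ is determined by the query alone.

We also require that the answer depend continuously on the query, and that $v$ be a continuous function of the query and the answer.

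The query $J^A_\lambda z$ is local. Its answer $v$ is characterized by $v+\lambda\nabla\phi_1(v)=z$, and $v=z$ if $\phi_1(v)=0$. Similarly, $v=T^\Theta_rz$ is characterized by $v=P_C(z-r\nabla\phi_2(v))$, and $v=P_Cz$ if $\phi_2(v)=0$. A request for $\phi_i(z)$ and $\nabla\phi_i(z)$ is local with witness $z$.

**Lemma 3.4.** *Let a hidden family, a method using local queries, and open subsets $U_1,U_2,\dots$ of its output space be given. Suppose that on every problem $\mathcal P(\kappa,\tau)$ with $\kappa_\infty=k<\infty$, almost surely $u_n\in U_k$ for all large $n$. Then there are a problem $\mathcal P(\kappa,\tau)$ with $\kappa_\infty=\infty$ and integers $n_1<n_2<\cdots$ such that, on this problem, almost surely $u_{n_k}\in U_k$ for all large $k$.*

*Proof.* Call the witness $v$ of a query about $\phi_i$ *$m$-settled* if
$$v\in F_i^\infty\quad\text{or}\quad\nu_i(v)>2^{1-m}\rho(v).$$
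This property persists when $m$ increases. Call $v$ *settled* if it is $m$-settled for some $m$. For all $\kappa$ and $\tau$, the function $\phi_i$ and its gradient vanish on $F_i^\infty$. Thus Lemma 3.3(a) and (L1) give, for a fixed seed:

($*$) If the first $n$ witnesses on $\mathcal P(\kappa,\tau)$ are $m$-settled, then the first $n$ answers are the same on every $\mathcal P(\kappa',\tau')$ with $\tau'_m=\tau_m$ and $\kappa'_j=\kappa_j$ for $j\le m$.

First, we show that for a fixed seed and a fixed $\kappa$, all witnesses are settled except for countably many $\tau$. Let $G_n$ be the set of $\tau$ for which the first $n$ witnesses are settled, so that $G_0=[0,1]$. By ($*$), the $(n+1)$st query at any $\tau\in G_n$ is also the $(n+1)$st query at some dyadic rational $\tau_m$. Hence only countably many such queries occur.

If $\tau\in G_n\setminus G_{n+1}$, the witness of this query satisfies $\phi_i(v)=0$ and $v\notin F_i^\infty$. By (L2), the query determines $v$. Since $v\in F_i^1(\tau)\setminus F_i^\infty$, condition (H3) shows that $v$ determines $\tau$. So $G_n\setminus G_{n+1}$ is countable, as required.

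Next, let $\tau$ be uniform on $[0,1]$ and independent of the seed. We check that the events used below are measurable. For a deterministic method, ($*$) shows that they are unions of dyadic intervals up to a countable set. For a randomized method, it suffices that the answers and the values of $\nu_i$ be Borel functions of $\tau$ and the query. Replace $K_{i,j}$ by $C$ for $j>m$. The resulting answers and values depend only on $\tau_m$ and, continuously, on the query. For each $\tau$ and each query, they equal the true ones for large $m$, by Lemma 3.3 and (L1). This proves measurability. By Fubini's theorem, for each fixed $\kappa$ all witnesses are almost surely settled.

Finally, put $m_0=n_0=0$, and suppose that $m_l$ and $n_l$ have been chosen for $l<k$. Define the schedule $\kappa^{(k)}$ by
$$\kappa^{(k)}_j=l\quad(m_{l-1}<j\le m_l,\ 1\le l<k),\qquad\kappa^{(k)}_j=k\quad(j>m_{k-1}).$$
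We can choose $n_k>n_{k-1}$, and then $m_k>m_{k-1}$, so that the following event has probability at least $1-2^{-k}$: on $\mathcal P(\kappa^{(k)},\tau)$, we have $u_{n_k}\in U_k$ and the first $n_k$ witnesses are $m_k$-settled.

Let $\kappa_j=l$ for $m_{l-1}<j\le m_l$, $l\ge1$. Then $\kappa_\infty=\infty$, and $\kappa$ agrees with $\kappa^{(k)}$ up to the index $m_k$. By ($*$), on $\mathcal P(\kappa,\tau)$ we have $u_{n_k}\in U_k$ with probability at least $1-2^{-k}$. The Borel–Cantelli lemma and Fubini's theorem give the conclusion for almost every $\tau$. $\blacksquare$

The classification can now be stated.

**Theorem 3.5.** *Let $C$ be a nonempty, bounded, closed and convex subset of a real Hilbert space, and let $f,g:C\to C$ be nonexpansive.*

*(i) If $\dim C\le2$, some deterministic method solves every admissible problem strongly.*

*(ii) If $\dim C\ge3$, some method solves every admissible problem weakly if and only if (U) holds. In that case, the scheme (1.1) does so under (P1) or (P2).*

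*(iii) If $\dim C\ge3$, some method solves every admissible problem strongly if and only if (U) and (V) hold. In that case, a deterministic method does so.*

*The conditions in (ii) and (iii) are necessary already for problems of the form (3.8) with convex $C^1$ functions $\phi_1,\phi_2$, even if the method may also evaluate these functions and their gradients.*

*Proof.* **Step 1: the positive assertions.** If $\dim C\le2$ and $\dim F_i=2$, then $F_i$ is the closure of its interior in the plane of $C$. So any dense sequence in $C$ satisfies the hypothesis of Lemma 3.2, and (i) follows. Sufficiency in (ii) follows from Lemma 3.1.

For sufficiency in (iii), we first search for a common fixed point of $R=S\times W$ and $h$ by shrinking projections, as in [27]. Put $O_0=X$. As long as $O_n\ne\emptyset$, output $v_n=P_{O_n}0$ and set
$$O_{n+1}=\big\{q\in O_n:\max\{\|Rv_n-q\|,\|hv_n-q\|\}\le\|v_n-q\|\big\}.$$
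These sets are closed and convex, and they contain all common fixed points.

Suppose that no $O_n$ is empty. Then $\|v_m-v_n\|^2\le\|v_m\|^2-\|v_n\|^2$ for $m\ge n$, so the bounded sequence $\{v_n\}$ converges to some $v\in\bigcap_nO_n$. It follows that $Rv_n\to v$ and $hv_n\to v$. Thus $Rv=hv=v$, and $v\in\Sigma$.

If some $O_n$ is empty, there is no common fixed point, so $w\ne0$. From that moment on, run (1.1) under (P2). By (U) and Lemma 3.1, the iterates converge weakly to a solution and $Bu_n\to-w$. By (V), they converge strongly.

**Step 2: necessity of (U).** Let $u=(x,y)$, $u'=(x',y')$ and $w=(w_1,w_2)$ violate (U). By (2.2), $x\ne x'$ and $y\ne y'$. Lemma 2.1(a), applied to $h-w$, gives $B=-w$ on $[u,u']$. System (1.2) and the definition of a hidden family are symmetric in the two components, so we may assume that $w_1\ne0$.

The points $x$, $x'$ and $c_0=f(y)=x+w_1$ are affinely independent. Since $\dim C\ge3$, there is $c_1\in C$ outside their plane and so close to $c_0$ that, for some $\mu>0$, the points $c_\tau=(1-\tau)c_0+\tau c_1$ satisfy
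$$\langle w_1,c_\tau-x\rangle\ge\mu,\qquad0\le\tau\le1 .$$
Let $\varepsilon_k=4^{-k}$, and let $s_k=\frac13$ for odd $k$ and $s_k=\frac23$ for even $k$. Put
$$z_k=x+s_k(x'-x),\qquad b_k(\tau)=(1-\varepsilon_k)z_k+\varepsilon_kc_\tau,$$
$$F_1^k(\tau)=\operatorname{conv}\{x,x',b_k(\tau)\},\qquad F_1^\infty=[x,x'],\qquad F_2^k(\tau)=F_2^\infty=[y,y'].\tag{3.9}$$

The vector $b_{k+1}(\tau)-\frac14b_k(\tau)$ is a combination of $x$ and $x'$ whose coefficients sum to $\frac34$ and are at least $\frac{15}{16}\cdot\frac13-\frac14\cdot\frac23>0$. So the triangles decrease to their common base, which is (H1). Condition (H2) is clear. For $\sigma\ne\tau$, the triangles lie in different planes through $x$ and $x'$, which gives (H3).

Let $p$ solve (1.2) for the sets $F_i^k(\tau)$, and write $p_1=(1-t)b_k(\tau)+tz$ with $z\in[x,x']$ and $0\le t\le1$. Apply Lemma 2.4(b) with
$$v=u+s_k(u'-u),\qquad q=\big(b_k(\tau),\ y+s_k(y'-y)\big).$$
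By the orthogonality relations in (U),
$$t\varepsilon_k\mu\le\langle w_1,b_k(\tau)-p_1\rangle=\langle Bv,p-q\rangle\le\tfrac12\delta^2\varepsilon_k^2 .$$
Thus $\|p_1-z_k\|<c\,\varepsilon_k$, with $c$ independent of $k$ and $\tau$. All solutions therefore lie in the weakly open set
$$U_k=\{(z,z'):|\langle z-z_k,x'-x\rangle|<c\,\varepsilon_k\|x'-x\|\}.$$

A method that solves every admissible problem weakly satisfies the hypothesis of Lemma 3.4. On the problem supplied by that lemma, the first components $x_n$ of the outputs almost surely satisfy
$$\langle x_{n_k}-x,x'-x\rangle-s_k\|x'-x\|^2\to0 .$$
Since $s_k$ alternates between two values, the outputs do not converge weakly. This is a contradiction.

**Step 3: necessity of (V).** Suppose that $v_k=(x+\xi_k,y+\eta_k)\in X$ converges weakly but not strongly to $(x,y)$, and that $Bv_k\to-w\ne0$. By Lemma 2.1(b), $B(x,y)=-w$. Since $f$ and $g$ are nonexpansive, it follows that $\|\xi_k\|-\|\eta_k\|\to0$. Passing to a subsequence, we may assume that both norms are bounded away from zero. As before, we may assume that $w_1\ne0$.

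Put $\xi_0=w_1=f(y)-x$, and choose $\eta_0\ne0$ with $y+\eta_0\in C$. Since $\xi_k\rightharpoonup0$ and $\eta_k\rightharpoonup0$, a further subsequence satisfies, with $\varepsilon_k=4^{-k}$ and $k\ge1$,
$$\|Bv_k+w\|+|\langle w_1,\xi_k\rangle|+|\langle w_2,\eta_k\rangle|\le\varepsilon_k^2,\tag{3.10}$$
$$\sum_{0\le i<j}\frac{|\langle\xi_i,\xi_j\rangle|}{\|\xi_i\|\|\xi_j\|}<1,\qquad\sum_{0\le i<j}\frac{|\langle\eta_i,\eta_j\rangle|}{\|\eta_i\|\|\eta_j\|}<1.\tag{3.11}$$
By (3.11), a relation $\sum_{j\ge0}t_j\xi_j=0$ with $\sum|t_j|<\infty$ forces all $t_j=0$. To see this, pair the relation with a vector $\xi_i$ for which $|t_i|\|\xi_i\|$ is largest. The same independence holds for $\{\eta_j\}$.

For $j\ge1$, put
$$\xi_j(\tau)=(1-2\varepsilon_j)\xi_j+(1+\tau)\varepsilon_j\xi_0,\qquad\eta_j(\tau)=(1-2\varepsilon_j)\eta_j+(1+\tau)\varepsilon_j^2\eta_0 .$$
By convexity, $x+\xi_j(\tau)$ and $y+\eta_j(\tau)$ lie in $C$. Define
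$$F_1^k(\tau)=\Big\{x+\sum_{j\ge k}t_j\xi_j(\tau):t_j\ge0,\ \sum_{j\ge k}t_j\le1\Big\},\tag{3.12}$$
and define $F_2^k(\tau)$ in the same way from $y$ and $\eta_j(\tau)$.

These are convex subsets of $C$. They are weakly compact, because a weakly null sequence defines a weak\*-to-weak continuous operator from $\ell^1$ to $H$. Condition (H2) is clear, and independence gives (H1) with $F_1^\infty=\{x\}$ and $F_2^\infty=\{y\}$. A point of $F_1^1(\sigma)\cap F_1^1(\tau)$ has the same coefficients $t_j$ in both sets, and $(\sigma-\tau)\sum t_j\varepsilon_j=0$. If $\sigma\ne\tau$, the point is therefore $x$. The same argument applies for $i=2$, so (H3) holds.

Let $p$ solve (1.2) for the sets $F_i^k(\tau)$, with $p_1=x+\sum_{j\ge k}t_j\xi_j(\tau)$. The implied constants below do not depend on $k$ or $\tau$. Apply Lemma 2.4(b) with $v=v_k$ and $q=(x+\xi_k(\tau),y+\eta_k(\tau))$. Since $\|q-v_k\|=O(\varepsilon_k)$, inequality (3.10) gives
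$$\langle w,q-p\rangle\le O(\varepsilon_k^2).$$
For $j\ge k$, inequality (3.10) also gives
$$\langle w_1,\xi_j(\tau)\rangle=(1+\tau)\varepsilon_j\|w_1\|^2+O(\varepsilon_k^2),\qquad\langle w_2,\eta_j(\tau)\rangle=O(\varepsilon_k^2).$$
As $\varepsilon_j\le\varepsilon_k/4$ for $j>k$, we obtain
$$\tfrac34(1-t_k)\varepsilon_k\|w_1\|^2\le O(\varepsilon_k^2).$$
Thus $1-t_k=O(\varepsilon_k)$. For a suitable constant $c$, all solutions therefore lie in
$$U_k=\{(z,z'):\|z-x-\xi_k\|<c\,\varepsilon_k\}.$$

If a method solved every admissible problem strongly, Lemma 3.4 would give a problem with $\Sigma=\{(x,y)\}$ on which almost surely $\|x_{n_k}-x-\xi_k\|\to0$. Since $\inf\|\xi_k\|>0$, this is a contradiction. Finally, (U) is necessary in (iii) by Step 2. $\blacksquare$

**Remark 3.6.** Two successive limits always suffice. For $c\in C$ and $0<t<1$, the couplings $tc+(1-t)f$ and $tc+(1-t)g$ are contractions. With them, (1.1) under (P2) converges strongly to a point $u_t$, by Lemma 3.1 and (V). Browder's regularization theorem for monotone variational inequalities [28] gives $u_t\to P_\Sigma(c,c)$ as $t\downarrow0$. Theorem 3.5 shows that, if $\dim C\ge3$ and (U) fails, no rule for decreasing $t$ during the iteration can merge these two limits for all problems.

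We record two consequences of Theorem 3.5.

**1.** In finite dimensions, (P1) is implied by the parameter conditions of [6]. So the scheme of [6] already covers every coupling that any method can cover.

**Corollary 3.7.** *Let $C,f,g$ be as in Theorem 3.5, with $3\le\dim C<\infty$. Let $a_n\to0$, $\sum a_n=\infty$, $\inf\lambda_n>0$ and $\inf r_n>0$. If (1.1) fails to solve some admissible problem, then every method fails to solve some admissible problem.*

**2.** For linear couplings the classification is spectral.

**Corollary 3.8.** *Let $C$ be the closed unit ball of $H$, where $\dim H\ge3$, and let $f,g$ be linear operators of norm at most one.*

*(i) If $I-fg$ is invertible, then (1.1) under (P2) solves every admissible problem strongly.*

*(ii) If $I-fg$ is injective but not invertible, then (1.1) under (P2) solves every admissible problem weakly, and no method solves them all strongly.*

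*(iii) If $I-fg$ is not injective, then no method solves every admissible problem weakly.*

*Proof.* In case (i), $B$ is invertible and Lemma 3.1 applies.

In case (ii), $B$ is injective, so (U) holds. The operators $fg$ and $(fg)^*$ have the same fixed vectors. Hence $I-fg$ has dense range, and it cannot be bounded below. Choose unit vectors $\xi_n$ with $(I-fg)\xi_n\to0$. By injectivity, $\xi_n\rightharpoonup0$. If $\|x\|=\frac12$, the sequence $(x+\frac12\xi_n,\frac12g\xi_n)$ violates (V).

In case (iii), let $fg\xi=\xi$ and $\|\xi\|=1$. Then $\|g\xi\|=1$, so $g^*g\xi=\xi$. Choose $x\perp\xi$ with $\|x\|=\frac12$. The points $(x,0)$ and $(x+\frac12\xi,\frac12g\xi)$ violate (U), with $w=(-x,gx)$. $\blacksquare$

## 4. Applications

We apply the preceding results to two problems mentioned in the Introduction.

### 4.1. Best Approximation Pairs of Two Intersections

Let $K_1,\dots,K_N$ and $L_1,\dots,L_M$ be closed convex subsets of the closed unit ball $C$ of $H$, with $F_1=\bigcap K_k\ne\emptyset$ and $F_2=\bigcap L_i\ne\emptyset$. A *projection method* is defined as in Definition 2.3, with the queries $P_{K_k}z$ and $P_{L_i}z$.

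**Theorem 4.1.** *For the problems just described, the following hold.*

*(i) If $\dim H\le3$, some deterministic projection method converges to a best approximation pair on every problem.*

*(ii) If $\dim H\ge4$, no projection method converges weakly to a best approximation pair on every problem.*

*(iii) Some deterministic projection method converges weakly to the best approximation pair whenever that pair is unique. If $\dim H=\infty$, no projection method converges strongly to it on all such problems.*

*The negative assertions hold already for $N=2$, $M=1$ and $F_1\cap F_2=\emptyset$.*

*Proof.* Take $f=g=I$, $A_k=I-P_{K_k}$ and
$$\Theta_i(x,y)=\tfrac12\operatorname{dist}(y,L_i)^2-\tfrac12\operatorname{dist}(x,L_i)^2 .$$
This is an admissible problem. On $C$, its resolvents with parameter one are $\frac12(I+P_{K_k})$ and $\frac12(I+P_{L_i})$. So Lemma 3.1 gives the positive part of (iii).

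For (i), let $D$ be a countable dense subset of $C$, and let $\{z_j\}$ enumerate $D$ together with all the sets $P_{K_k}(D)$ and $P_{L_i}(D)$. We may assume that all the sets $K_k,L_i$ lie in the interior of $C$, by replacing $C$ with a larger ball. We verify the hypothesis of Lemma 3.2 for $F_1$, the case of $F_2$ being the same. It is clear if $\dim F_1=\dim H$. The only remaining case is $\dim F_1=2$ and $\dim H=3$.

Let $z$ be a relative interior point of $F_1$, and let $\Pi$ be the plane of $F_1$. Some $K_k$ does not have $z$ as an interior point, so it has an outer normal $e\ne0$ at $z$. We scale $e$ so that $z+e$ is interior to $C$. This normal is orthogonal to $\Pi$, so $\Pi$ supports $K_k$. For all $z'$ near $z+e$, we then have $P_{K_k}z'=P_\Pi z'\in F_1$. Hence $z$ lies in the closure of $P_{K_k}(D)\cap F_1$, and Lemma 3.2 proves (i).

For the negative assertions, write $H=H_0\times\mathbb R$. Consider a hidden family in the unit ball of $H_0$ with $F_2^k(\tau)=F_2^\infty$ for all $k$ and $\tau$. With $\phi_1$ as in $\mathcal P(\kappa,\tau)$, put
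$$K_1=\{(z,s):\|z\|\le2,\ \phi_1(z)\le s\le1\},\quad K_2=\{(z,s):\|z\|\le2,\ -1\le s\le0\},\quad L_1=F_2^\infty\times\{0\}.$$
Then $K_1\cap K_2=F_1^{\kappa_\infty}(\tau)\times\{0\}$, and scaling by $\frac13$ puts all three sets in the unit ball. Only $K_1$ depends on $(\kappa,\tau)$.

The three inequalities defining $K_1$ satisfy Slater's condition. So a point $(v,t)\in K_1$ equals $P_{K_1}(z,s)$ exactly when $(z-v,s-t)$ is a nonnegative combination of those vectors among $(v,0)$, $(\nabla\phi_1(v),-1)$ and $(0,1)$ whose constraints are active. This criterion involves $\phi_1$ only through $\phi_1(v)$ and $\nabla\phi_1(v)$. If $\phi_1(v)=0$, then $\|v\|\le1$ and $\nabla\phi_1(v)=0$, so $v=z$. Thus projection onto $K_1$ is a local query, and Lemma 3.4 applies to projection methods.

For (ii), we have $\dim H_0\ge3$. Use the family (3.9) with $f=g=I$ and
$$x=0,\qquad x'=\tfrac12e_1,\qquad y=\tfrac12e_2,\qquad y'=\tfrac12(e_1+e_2),\tag{4.1}$$
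where $e_1,e_2\in H_0$ are orthonormal. These points violate (U). The $e_2$-coordinate is at most $\frac14$ on the triangles, so they are disjoint from $[y,y']$. Step 2 of the proof of Theorem 3.5 now applies unchanged.

For (iii), let $e_0,e_1,\dots$ be orthonormal in $H_0$. Define $F_1^k(\tau)$ by (3.12) with $x=0$ and
$$\xi_j(\tau)=\tfrac12e_j+(1+\tau)4^{-j-1}e_0,$$
and put $F_1^\infty=\{0\}$ and $F_2^\infty=\{z\in H_0:\|z\|\le1,\ \langle z,e_0\rangle=\frac12\}$. As in Step 3, this is a hidden family.

The distance from $z\in F_1^k(\tau)$ to $F_2^\infty$ is $\frac12-\langle z,e_0\rangle>0$. So the best approximation pair is unique in every problem of the family. Its first component is $(\xi_k(\tau),0)$ if $\kappa_\infty=k$, and the origin if $\kappa_\infty=\infty$. Apply Lemma 3.4 with every $U_k$ equal to the set of pairs whose first component has norm greater than $\frac14$. A method that converges strongly to the solution whenever $\kappa_\infty<\infty$ then fails on some problem with $\kappa_\infty=\infty$. $\blacksquare$

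### 4.2. Hierarchical Convex Minimization

The results of [8–10] give convergence of the distance to the solution set. Without further assumptions, this cannot be improved to convergence of the iterates, even for a linear objective.

**Theorem 4.2.** *Let $\ell$ be a nonzero linear functional on $\mathbb R^3$. Let $\mathcal F$ be the class of convex $C^1$ functions $\phi:\mathbb R^3\to[0,\infty)$ whose zero set is a nonempty subset of the closed unit ball. No method that evaluates $\phi$, $\nabla\phi$ and the proximal mappings of $\phi$ converges, for every $\phi\in\mathcal F$, to a minimizer of $\ell$ over $\operatorname{argmin}\phi$.*

*Proof.* After a rotation and a scaling of $\ell$, we may assume that $\ell=-\langle e_2,\cdot\rangle$. Use the family (3.9) with the points (4.1). All the functions $\phi_1$ belong to $\mathcal F$, and the permitted queries are local. The unique minimizer of $\ell$ over $F_1^k(\tau)$ is $b_k(\tau)$, which lies in the open ball $U_k$ with centre $z_k$ and radius $3\cdot4^{-k}$. The points $z_k$ alternate between $\frac16e_1$ and $\frac13e_1$. By Lemma 3.4, a method that succeeds whenever $\kappa_\infty<\infty$ diverges for some $\phi_1$ with $\kappa_\infty=\infty$. $\blacksquare$

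## References

[1] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967) 957–961.

[2] A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000) 46–55.

[3] T. Suzuki, Moudafi's viscosity approximations with Meir–Keeler contractions, J. Math. Anal. Appl. 325 (2007) 342–352.

[4] P.-E. Maingé, New approach to solving a system of variational inequalities and hierarchical problems, J. Optim. Theory Appl. 138 (2008) 459–477.

[5] R. Kraikaew, S. Saejung, On Maingé's approach for hierarchical optimization problems, J. Optim. Theory Appl. 154 (2012) 71–87.

[6] L.O. Jolaoso, F.U. Ogbuisi, O.K. Oyewole, O.T. Mewomo, P. Cholamjiak, A simultaneous scheme for solving systems of inclusion and equilibrium problems in a real Banach space, Thai J. Math. 19 (2) (2021) 665–684.

[7] A. Moudafi, P.-E. Maingé, Towards viscosity approximations of hierarchical fixed-point problems, Fixed Point Theory Appl. (2006) Article ID 95453.

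[8] N. Ogura, I. Yamada, Nonstrictly convex minimization over the bounded fixed point set of a nonexpansive mapping, Numer. Funct. Anal. Optim. 24 (2003) 129–135.

[9] A. Cabot, Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization, SIAM J. Optim. 15 (2005) 555–572.

[10] M. Solodov, An explicit descent method for bilevel convex optimization, J. Convex Anal. 14 (2007) 227–237.

[11] H. Attouch, M.-O. Czarnecki, Asymptotic behavior of coupled dynamical systems with multiscale aspects, J. Differential Equations 248 (2010) 1315–1344.

[12] W. Cheney, A.A. Goldstein, Proximity maps for convex sets, Proc. Amer. Math. Soc. 10 (1959) 448–450.

[13] R. Aharoni, Y. Censor, Z. Jiang, Finding a best approximation pair of points for two polyhedra, Comput. Optim. Appl. 71 (2018) 509–523.

[14] H.H. Bauschke, S. Singh, X. Wang, Finding best approximation pairs for two intersections of closed convex sets, Comput. Optim. Appl. 81 (2022) 289–308.

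[15] Y. Censor, R. Mansour, D. Reem, The alternating simultaneous Halpern–Lions–Wittmann–Bauschke algorithm for finding the best approximation pair for two disjoint intersections of convex sets, J. Approx. Theory 301 (2024) Article no. 106045.

[16] H.S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004) 35–61.

[17] M.N. Bùi, H. Luo, X. Wang, The Douglas–Rachford algorithm for normal cones converges only weakly, arXiv:2610.26147 (2026).

[18] H.H. Bauschke, P.L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, Math. Oper. Res. 26 (2001) 248–264.

[19] E. Neumann, Computational problems in metric fixed point theory and their Weihrauch degrees, Log. Methods Comput. Sci. 11 (4) (2015).

[20] H. Zhang, L. Chen, J. Xu, J. Zhang, Functionally constrained algorithm solves convex simple bilevel problems, Adv. Neural Inf. Process. Syst. 37 (2024).

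[21] E.M. Gold, Language identification in the limit, Inform. Control 10 (1967) 447–474.

[22] J. Ben-Artzi, M.J. Colbrook, A.C. Hansen, O. Nevanlinna, M. Seidel, Computing spectra: on the solvability complexity index hierarchy and towers of algorithms, arXiv:1508.03280.

[23] R. Bonic, J. Frampton, Smooth functions on Banach manifolds, J. Math. Mech. 15 (1966) 877–898.

[24] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edition, Springer, Cham, 2017.

[25] K. Aoyama, Y. Kimura, W. Takahashi, Maximal monotone operators and maximal monotone functions for equilibrium problems, J. Convex Anal. 15 (2008) 395–409.

[26] W.V. Petryshyn, Construction of fixed points of demicompact mappings in Hilbert space, J. Math. Anal. Appl. 14 (1966) 276–284.

[27] W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 341 (2008) 276–286.

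[28] F.E. Browder, Existence and approximation of solutions of nonlinear variational inequalities, Proc. Nat. Acad. Sci. U.S.A. 56 (1966) 1080–1086.
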